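\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{satz}{Theorem}[section]
\newtheorem{lemma}[satz]{Lemma}
\newtheorem{prop}[satz]{Proposition}
\theoremstyle{definition}
\newtheorem{bem}[satz]{Remark}
\numberwithin{equation}{section}

\newcommand{\e}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Exp}{\textup{Exp}}
\newcommand{\RML}{R^{\textup{ML}}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\diff}{\,\mathrm{d}}

\begin{document}
\parindent 0cm
\parskip 1ex

\title{Best Weight Functions for\\ Stein-type Moment Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The Stein identity of the exponential distribution turns each weight function into a moment estimator of the rate, and some weights outperform maximum likelihood (ML). We determine how large this improvement can be if all weight functions compete and the exact mean squared error is the criterion. At a given rate, the best weight is worth $G_n^2+2G_n+o(1)\sim 4\ln^2 n$ additional observations, where $G_n+\ln G_n=2\ln n-9/2$. Its error lies below the Cram\'er--Rao bound, which the usual asymptotic formulae never predict. If the weight has to serve all rates, the best possible gain drops to $(24/\pi^2+o(1))/n$ observations, and it is attained by the power function with exponent $1-12/(\pi^2n)$. For the gamma distribution with known shape, the local gain is again of order $\ln^2 n$ if the shape is at most~2, whereas the error at a given rate can be made arbitrarily small for any larger shape.
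\end{abstract}

\section{Introduction}\label{Intro}

A Stein identity characterizes a distribution by moment equations, one for each weight function~$f$. Replacing expectations by sample means leads to the Stein-type method-of-moments (Stein-MM) estimators, which go back to \citet{arnold01} and were developed by \citet{ebner25}, \citet{nik23} and \citet{fischer25}. For an independent and identically distributed (i.\,i.\,d.) sample $X_1,\ldots,X_n$ from the exponential distribution $\Exp(\lambda)$, \citet{nik23} consider
\begin{equation}\label{est}
\hat\lambda_f=\overline{f'(X)}\,\big/\,\overline{f(X)},
\end{equation}
where bars denote sample means and $f(x)=x$ gives the maximum likelihood (ML) estimator. For $f\ge0$, \eqref{est} is also the generalized score matching estimator with weight~$f$ \citep[see][]{yu19,kume26}.

Most of the theory on choosing~$f$ concerns the asymptotic variance. Here, the likelihood equation is optimal \citep{godambe60}, and the optimal functions of \citet{ebner25} are designed to reproduce it. \citet{nagai26} construct test functions that lower the asymptotic variance of score matching, while \citet{kume26} select a power weight through a Box--Cox transformation. \citet{nik23} aim beyond ML. They add the squared asymptotic bias to the asymptotic variance, minimize over the families $x^a$ and $1-u^x$, and find weights that are better than $f(x)=x$ by this criterion.

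This raises a question that, to our knowledge, has not been studied: \emph{how much can a weight function gain at all?} We admit every weight, let it depend on~$n$, and use the exact mean squared error (MSE). The Delta method cannot answer this question, as it is not uniform in~$f$. It is not even clear that the smallest MSE at a given~$\lambda$ is positive.

We measure gains by the number of additional observations that ML needs to catch up, i.\,e., by the deficiency of \citet{hodges70}. Section~\ref{Exact} gives exact formulae for the bias and MSE of \eqref{est}. In Section~\ref{Local}, we show that the best weight at a given~$\lambda$ gains about $4\ln^2n$ observations, and we determine this number up to $o(1)$. So the weight that is optimal in asymptotic variance has unbounded deficiency within its own class. Section~\ref{Minimax} solves the corresponding minimax problem, where the gain is only about $24/(\pi^2n)$ observations. Section~\ref{Gamma} turns to the gamma distribution and exhibits a threshold at shape~2. Section~\ref{Concl} concludes, and all proofs are collected in the appendix.

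\section{Stein Estimation of Exponential Distribution: Exact Moments}\label{Exact}

Let $n\ge3$. Denote by $\F$ the set of all functions $f:[0;\infty)\to\mathbb{R}$ that are absolutely continuous on compact intervals, with $f(0)=0$ and $f\ne0$ almost everywhere. The first two conditions are those behind the Stein identity $\e[f'(X)]=\lambda\,\e[f(X)]$. Without the third one, \eqref{est} would be undefined with positive probability. We impose no monotonicity, growth or moment conditions. Our criterion is the relative MSE
\[
R_n(f,\lambda)=\e_\lambda\big[(\hat\lambda_f/\lambda-1)^2\big].
\]
For the ML estimator, it equals
\[
\RML_n=\frac{n+2}{(n-1)(n-2)}=\frac1n+\frac5{n^2}+O(n^{-3}).
\]
Since $\RML_{n+d}=\RML_n-d/n^2+O\big((d+d^2)/n^3\big)$ for $d\ge0$, a reduction by $d/n^2$ is worth $d$~observations.

The estimator does not change if $f$ is multiplied by a nonzero constant, and $R_n(f,\lambda)=R_n(f(\cdot/\lambda),1)$. Hence we take $\lambda=1$ unless stated otherwise. We write $R_n(f)=R_n(f,1)$ and omit the argument~$X$ inside expectations. For $f\ge0$ and $t>0$, let $\psi=f'-f$, $B(u)=1-(1+u)e^{-u}$, and
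\begin{equation}\label{defs}
\varphi(t)=\e[e^{-tf}],\qquad A(t)=t^2\,\e[\psi^2e^{-tf}],\qquad b(t)=\e[B(tf)].
\end{equation}

\begin{satz}\label{ThExact}
If $f\in\F$ takes both signs, then $\e|\hat\lambda_f|=\infty$. If $f\ge0$, then
\begin{equation}\label{mse}
R_n(f)=\int_0^\infty\Big(nA(t)\,\varphi(t)^{n-1}+n(n-1)\,b(t)^2\,\varphi(t)^{n-2}\Big)\frac{\diff t}{t},
\end{equation}
where both sides may be infinite. If, in addition, $\e|\hat\lambda_f|<\infty$, then
\begin{equation}\label{mean}
\e[\hat\lambda_f]=-n\,\e\bigg[\ln\Big(1-\frac{f(X_1)}{\sum_{i=1}^nf(X_i)}\Big)\bigg]\ >\ n\ln\frac n{n-1},
\end{equation}
and this bound is approached by $f(x)=x^a$ as $a\downarrow0$.
\end{satz}

Theorem~\ref{ThExact} is proved in Appendix~\ref{PrExact}, by combining the Stein identity with the classical Laplace representation of moments of a ratio \citep[e.\,g.,][]{cressie81}. According to \eqref{mean}, no weight removes the bias. The relative bias $1/(n-1)$ of ML can at best be roughly halved. In view of the first assertion, we assume $f\ge0$ from now on.

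\section{Stein Estimation of Exponential Distribution: Locally Best Weights}\label{Local}

We first allow the weight to be tuned to the true rate. As $\hat\lambda_f$ is biased, the Cram\'er--Rao bound $1/n$ does not apply. Nevertheless, the form of \eqref{est} alone enforces a similar bound.

\begin{satz}\label{ThBound}
For all $n\ge3$, $f\in\F$ and $\lambda>0$,
\[
R_n(f,\lambda)\ \ge\ \frac{(1-1/n)^4}{n+4\ln^2n}.
\]
\end{satz}

See Appendix~\ref{PrBound} for the proof. To understand where the term $4\ln^2n$ comes from, consider
\begin{equation}\label{fgamma}
f_\gamma(x)=x+\gamma\,(e^x-1),\qquad\text{for which}\qquad
\hat\lambda_{f_\gamma}-1=\frac{1-\overline X+\gamma}{\overline X+\gamma\,\overline{(e^X-1)}}.
\end{equation}
Because $e^x$ solves the homogeneous Stein equation $f'=f$, the numerator is only shifted by~$\gamma$, which costs about $\gamma^2$. But $e^X$ has infinite mean, so the denominator grows by an amount of order $\gamma\ln n$, and this damps the variance. Balancing the two effects suggests taking $\gamma$ of order $(\ln n)/n$. Our main result shows that this works, and that no other weight does better. Throughout, $\Ot(a_n)$ denotes a quantity that is bounded in modulus by $C\,a_n\ln^Cn$ for large~$n$, with an absolute constant~$C$.

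\begin{satz}\label{ThLocal}
Let $G_n>0$ solve $G_n+\ln G_n=2\ln n-\frac92$. For every $\lambda>0$,
\begin{equation}\label{main}
\inf_{f\in\F}R_n(f,\lambda)=\RML_n-\frac{G_n^2+2G_n}{n^2}+\Ot(n^{-11/5}).
\end{equation}
Up to the remainder, the infimum is attained by $x\mapsto f_n^*(\lambda x)$, where
\[
f_n^*(x)=x+\frac{G_n}{n}\,\big(\min\{e^x,n^4\}-1\big).
\]
\end{satz}

The proof is given in Appendix~\ref{PrLocal}. Thus, the best weight is worth $G_n^2+2G_n+o(1)$ observations. The main term is asymptotically equal to $4\ln^2n$. It is about~19 for $n=100$ and about~68 for $n=1000$.

The function $f_n^*$ is increasing and Lipschitz continuous, so it satisfies the Stein identity for every rate. For large~$n$, its relative MSE is below $1/n$. By contrast, its asymptotic variance $\e[f'^2]/(n\,\e[f]^2)$ according to \citet[Theorem~2.2]{nik23} is at least $1/n$, as for any weight, by the Cauchy--Schwarz inequality.

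If the best weight depends on~$\lambda$, it is customary to insert a first-step estimate \citep{ebner25,nik23}. For $f_n^*$, this turns the gain into a loss of the same size.

\begin{prop}\label{PropTwo}
If \eqref{est} is computed with the data-dependent weight $x\mapsto f_n^*(x/\overline X)$, then its relative MSE equals
\[
\RML_n+\frac{G_n^2+4G_n}{n^2}+\Ot(n^{-3}).
\]
\end{prop}

This is shown in Appendix~\ref{PrTwo}. So Theorem~\ref{ThLocal} marks the limit of the class \eqref{est}, but it does not provide a rule for practice. As with Hodges' superefficient estimator, the gain is tied to the chosen parameter value.

\section{Stein Estimation of Exponential Distribution: Minimax Weights}\label{Minimax}

Next, we require one weight to serve all rates. For a power function, $R_n(x^a,\lambda)$ does not depend on~$\lambda$. A general weight could behave quite differently on different scales, but it turns out that this brings no advantage.

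\begin{satz}\label{ThMinimax}
As $n\to\infty$, the following statements hold.
\begin{enumerate}
\item[(i)] If $\epsilon=O(1/n)$, then
$R_n(x^{1+\epsilon},\lambda)=\RML_n+\dfrac{\pi^2\epsilon^2}{6n}+\dfrac{4\epsilon}{n^2}+o(n^{-3})$.
\item[(ii)] We have
\[
\inf_{f\in\F}\ \sup_{\lambda>0}\ R_n(f,\lambda)=\RML_n-\frac{24}{\pi^2\,n^3}+o(n^{-3}).
\]
Up to the remainder, this value is attained by $f(x)=x^{1-12/(\pi^2n)}$.
\item[(iii)] If $R_n(f,\lambda)\le\RML_n$ for all~$\lambda$, then $R_n(f,\lambda)\ge\RML_n-(5+o(1))/n^3$, uniformly in $f$ and~$\lambda$.
\end{enumerate}
\end{satz}

Appendix~\ref{PrMinimax} contains the proof. By (iii), a weight that never loses against ML gains at most about $5/n$ observations at any rate.

\begin{bem}
Part (ii) supports the power family of \citet{nik23}: to third order, it is minimax among all weights. The exponent has to be adjusted, though. The criterion in their Corollary~2.3 does not include the variance term of order $n^{-2}$, and its expansion has $2\epsilon/n^2$ in place of $4\epsilon/n^2$. It leads to $\epsilon\sim-6/(\pi^2n)$, in line with their value $a=0.994$ for $n=100$. By~(i), the optimal shift is twice as large, and their choice realizes three quarters of the possible gain.

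For comparison, the estimator $(n-2)/\sum_iX_i$ has relative MSE $1/(n-1)$ and gains about four observations. For large~$n$, its maximal relative MSE is therefore smaller than that of every estimator \eqref{est}.
\end{bem}

\section{Stein Estimation of Gamma Distribution}\label{Gamma}

A bound like Theorem~\ref{ThBound} is not a general feature of Stein-MM estimators. To see this, let $X$ be gamma distributed with known shape $\kappa>0$ and rate~$\lambda$. The identity $\e[Xg'(X)+\kappa\,g(X)]=\lambda\,\e[Xg(X)]$ of \citet{diaconis91} yields
\[
\hat\lambda_{g,\kappa}=\overline{Xg'(X)+\kappa\,g(X)}\ \big/\ \overline{Xg(X)}.
\]
The choice $g\equiv1$ gives the ML estimator, with relative MSE $1/(\kappa n)+O(n^{-2})$. Let $R^*_{n,\kappa}$ be the infimum of the relative MSE at a given~$\lambda$ over all $g:[0;\infty)\to(0;\infty)$ that are absolutely continuous on compact intervals. By scaling, it does not depend on~$\lambda$.

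\begin{satz}\label{ThGamma}
If $0<\kappa\le2$, then
\[
R^*_{n,\kappa}=\frac1{\kappa n}-\frac{(4+o(1))\ln^2n}{\kappa^2n^2}.
\]
If $\kappa>2$, then $R^*_{n,\kappa}=0$ for every~$n$. Both statements remain true if $g$ has to be constant for large arguments.
\end{satz}

The proof can be found in Appendix~\ref{PrGamma}. The threshold arises at the origin. The solution $g(x)=x^{-\kappa}e^{\lambda x}$ of the homogeneous Stein equation would make the estimator identically equal to~$\lambda$, but it has a pole. If $\kappa>2$, then $\e[X^{-2}]<\infty$, and the pole can be cut off at an arbitrarily small cost. If $\kappa\le2$, only the right tail can be exploited, which is worth about $4\ln^2n/\kappa$ observations.

\section{Conclusions}\label{Concl}

We optimized the exact MSE of the exponential Stein-MM estimator over all weight functions. The best weight gains about $4\ln^2n$ observations at a prescribed rate, and about $24/(\pi^2n)$ observations in the minimax sense. The first gain comes from the homogeneous solution of the Stein equation and cannot be seen from the asymptotic bias and variance. The second one is achieved by a power function. For the gamma distribution, a positive lower bound on the MSE exists exactly for shapes up to~2.

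Our proofs use that the denominator of the estimator is a sum of independent nonnegative terms. They do not cover the inverse Gaussian and negative-binomial estimators of \citet{nik23}, whose denominators involve the sample mean. Finding the best weights for these two families remains open.

\appendix
\small

\section{Derivations}

\subsection{Proof of Theorem~\ref{ThExact}}\label{PrExact}

Suppose that $f(y)>0>f(z)$. For all small $d\in\mathbb{R}^n$ with $\sum_id_i=0$, the absolutely continuous function $s\mapsto\sum_if(s+d_i)$ changes its sign between $y$ and~$z$. So its logarithmic derivative is not integrable there. This derivative is the value of $\hat\lambda_f$ at the sample $(s+d_i)_i$. As the joint density is bounded below on bounded sets, Tonelli's theorem gives $\e|\hat\lambda_f|=\infty$.

Now let $f\ge0$ and $F_m=\sum_{i\le m}f(X_i)$. Put $u=tf$, $W=1-e^{-u}$ and $w=\e[W]=1-\varphi(t)$. Then $t\psi e^{-u}=W'-W+B(u)$. If $A(t)<\infty$ and $v$ is an affine function, the Stein identity applies to $Wv$ and yields
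\begin{equation}\label{ibp}
\e[t\psi e^{-u}\,v]=\e[B(u)\,v]-w\,v'.
\end{equation}
In particular, $\e[t\psi e^{-u}]=b(t)$, and for this it suffices that $\psi e^{-u}$ is integrable.

Let $Q_t$ be the law with density $e^{-tf(x)-x}/\varphi(t)$. From $F_n^{-2}=\int_0^\infty te^{-tF_n}\diff t$, we get
\begin{equation}\label{tilt}
R_n(f)=\int_0^\infty t\,\varphi(t)^n\ \e_{Q_t}\Big[\big(\textstyle\sum_i\psi(X_i)\big)^2\Big]\diff t,
\end{equation}
where the $X_i$ are i.\,i.\,d.\ under $Q_t$. The inner expectation is finite if and only if $A(t)<\infty$. In that case, it equals $n\,\e_{Q_t}[\psi^2]+n(n-1)\,\e_{Q_t}[\psi]^2$. This proves \eqref{mse}.

If $\e|\hat\lambda_f|<\infty$, the same argument with $F_n^{-1}$ gives $\e[\hat\lambda_f]-1=n\int_0^\infty b\,\varphi^{n-1}\diff t/t$. Since $b=1-\varphi+t\varphi'$ and $\varphi(\infty)=0$, Frullani's integral leads to
\begin{equation}\label{mean2}
\e[\hat\lambda_f]=n\int_0^\infty(\varphi^{n-1}-\varphi^n)\frac{\diff t}t=n\,\e\big[\ln(F_n/F_{n-1})\big].
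\end{equation}
The ratio $f(X_1)/F_n$ is not constant and has mean $1/n$, so \eqref{mean} follows from Jensen's inequality. For $f(x)=x^a$, we have $f'\ge0$, and \eqref{mean2} holds by Tonelli's theorem. For $a\le1$, its integrand $\ln(F_n/F_{n-1})$ is dominated by $\ln2+|\ln(X_n/X_1)|$, and it tends to $\ln\frac n{n-1}$ as $a\downarrow0$.

\subsection{Proof of Theorem~\ref{ThBound}}\label{PrBound}

The map $t\mapsto w$ is an increasing bijection of $(0;\infty)$ onto $(0;1)$, with $t\,w'(t)=\e[ue^{-u}]\le w$. Hence \eqref{mse} implies
\begin{equation}\label{beta}
(n+1)\,R_n(f)\ge\int_0^1\frac{A+(n-1)b^2}{w^2}\,\beta(\mathrm{d}w),\qquad
\beta(\mathrm{d}w)=n(n+1)\,w(1-w)^{n-1}\diff w,
\end{equation}
where $\beta$ is the $\textup{Beta}(2,n)$ law. Let $\ell=\ln(n/w)-1$. If $A<\infty$, put $D=\e[t\psi e^{-u}(1-X)]$, so that $D\le\sqrt A$. Since $0\le B\le1$, we have $\e[B(u)(X-1-\ell)]\le\e[(X-1-\ell)_+]=w/n$. Thus, \eqref{ibp} with $v(x)=1-x$ gives
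\begin{equation}\label{key}
(1-\tfrac1n)\,w\ \le\ D+\ell\,b\ \le\ \sqrt A+\ell\,b.
\end{equation}
By the Cauchy--Schwarz inequality, for every $m>0$,
\begin{equation}\label{cs}
\frac{A+mb^2}{w^2}\ \ge\ \frac{(1-1/n)^2}{1+\ell^2/m}\ \ge\ 1-\frac2n-\frac{\ell^2}m.
\end{equation}
Under $\beta$, the variable $\ell$ has mean $\ln n-2+\sum_{i=1}^{n+1}1/i\in(0;2\ln n-1)$ and variance $\sum_{i=2}^{n+1}i^{-2}<1$. So $\int\ell^2\diff\beta\le4\ln^2n$. Taking $m=n-1$ and using Jensen's inequality, we obtain
\[
R_n(f)\ge\frac{n-1}{n+1}\cdot\frac{(1-1/n)^2}{n-1+4\ln^2n}\ge\frac{(1-1/n)^4}{n+4\ln^2n}.
\]

\subsection{Proof of Theorem~\ref{ThLocal}}\label{PrLocal}

We first compute the MSE of $f_\gamma$ from \eqref{fgamma}. Then we show that any weight that is at least as good as ML is close to some $f_\gamma$, and finally we compare the two. Quantities belonging to $f_\gamma$ carry the index~$\gamma$, so $\psi_\gamma(x)=1-x+\gamma$. Let $G=n\gamma$, $\theta=(1+G)/n$ and $J=[n^{-3};\,n^{-1}\ln^2n]$.

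\begin{lemma}\label{LemGamma}
Let $\Phi_n(G)=G^2+7G-2G\ln(n^2/G)$, with $\Phi_n(0)=0$. Uniformly in $0\le G\le n^{1/4}$,
\[
R_n(f_\gamma)=\RML_n+\Phi_n(G)/n^2+\Ot(\theta^3),
\]
and the values $t\notin J$ contribute $O(n^{-4})$ to \eqref{mse}.
\end{lemma}

\begin{proof}
The last claim follows from $b_\gamma^2\le A_\gamma\le2t^2$ and $\varphi_\gamma\le1/(1+t)$. Let $G>0$, $t\in J$, $s=t\gamma$ and $Z=e^X-1$. With Euler's constant $\gamma_{\rm E}$, the expansion of the exponential integral gives
\[
\e[1-e^{-sZ}]=\int_0^\infty\frac{se^{-sz}}{1+z}\diff z=s\big(\ln\tfrac1s-\gamma_{\rm E}\big)+O\big(s^2\ln\tfrac1s\big).
\]
Splitting at $X=\ln\frac1s$ shows that $\e[X^i(1-e^{-sZ})]=O(s\ln^{i+1}\frac1s)=\Ot(t\theta)$ for $i=0,1,2$. We also have $\e[(1-X)e^{-tX}]=t/(1+t)^2$. Since $e^{-tf_\gamma}=e^{-tX}e^{-sZ}$, it follows that
\begin{align}
(1+t)\,\varphi_\gamma&=1-s\big(\ln\tfrac1s-\gamma_{\rm E}\big)+\Ot(t^2\theta),\notag\\
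A_\gamma/t^2&=A_0/t^2+\Ot(\theta^2),\notag\\
b_\gamma/t&=\e[\psi_\gamma e^{-tf_\gamma}]=t+\gamma+\Ot(t\theta).\label{bgamma}
\end{align}
For $m\in\{n-1,n-2\}$, the first line yields $(1+t)^m\varphi_\gamma^m=1-ns(\ln\frac1s-\gamma_{\rm E})+\Ot(\theta^2)$. We insert these expansions into \eqref{mse} and subtract the case $\gamma=0$. Using $A_0/t^2=1+O(t)$ and $(1+t)^{-m}=e^{-nt}(1+\Ot(1/n))$ on~$J$, we get
\[
R_n(f_\gamma)-\RML_n=n^2\int_0^\infty te^{-nt}\Big(\gamma^2+2t\gamma-t\gamma\big(\ln\tfrac1{t\gamma}-\gamma_{\rm E}\big)\Big)\diff t+\Ot(\theta^3).
\]
As $\int_0^\infty y^2e^{-y}\ln y\diff y=3-2\gamma_{\rm E}$, the main term equals $\Phi_n(G)/n^2$.
\end{proof}

\textbf{Upper bound.} The function $\Phi_n$ is convex with $\Phi_n'(G_n)=0$, so its minimum is $\Phi_n(G_n)=-G_n^2-2G_n$. Let $\gamma=G_n/n$. The estimators based on $f_\gamma$ and $f_n^*$ agree unless $\max_iX_i>4\ln n$, which has probability at most $n^{-3}$. In that case, both lie in $[0;2]$ for large~$n$, because both weights satisfy $0\le f'\le2+f$ and $\sum_if(X_i)\ge\gamma(n^4-1)\ge2n$. Hence
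\[
R_n(f_n^*)=\RML_n-(G_n^2+2G_n)/n^2+\Ot(n^{-3}).
\]

For the lower bound, we exploit that \eqref{cs} must be nearly an equality.

\begin{lemma}\label{LemStab}
Let $n$ be larger than an absolute constant, and let $R_n(f)\le\RML_n$. After multiplying $f$ by a positive constant, there is $t_0\in[n^{-6/5};2n^{-6/5}]$ with $b(t_0)=\Ot(n^{-2})$ such that
\[
M=\min\big\{\tfrac52\ln n,\ \inf\{x:t_0f(x)=1\}\big\}
\]
satisfies $M\ge\ln n$ and
\begin{equation}\label{stab}
\int_0^M\big(\psi(x)-(1-x)\big)^2e^{-x}\diff x=\Ot(n^{-3/5}),\qquad
\sup_{x\le M}e^{-x}|f(x)-x|=\Ot(n^{-3/10}).
\end{equation}
\end{lemma}

\begin{proof}
Take $m=(n-1)/2$. By \eqref{cs}, both summands of
\[
H=\Big(\frac{A+mb^2}{w^2}-1+\frac2n+\frac{\ell^2}m\Big)+\frac{mb^2}{w^2}
\]
are nonnegative. By \eqref{beta}, $\int H\diff\beta=\Ot(1/n)$. The interval $[n^{-6/5};2n^{-6/5}]$ has $\beta$-measure of order $n^{-2/5}$, so it contains a point $w=w(t_0)$ with $H=\Ot(n^{-3/5})$. At this point, $A/w^2\le1+\Ot(n^{-3/5})$ and $b/w=\Ot(n^{-4/5})$, and \eqref{key} gives $D/w\ge1-\Ot(n^{-4/5})$. Rescale $f$ and $t_0$, keeping $t_0f$ fixed, such that $t_0=w$. Then
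\[
\e\big[(\psi-(1-X))^2e^{-t_0f}\big]\le A/w^2-2D/w+1=\Ot(n^{-3/5}).
\]
As $t_0f\le1$ on $[0;M]$, the first part of \eqref{stab} follows. The second part follows from $e^{-x}(f(x)-x)=\int_0^x(\psi(y)-(1-y))e^{-y}\diff y$. If $M<\ln n$, it would imply $1/t_0=f(M)\le\ln n+n$, which is false for large~$n$.
\end{proof}

\textbf{Approximation by $f_\gamma$.} Let $f$ be as in Lemma~\ref{LemStab}. Write $\e_*$ for the expectation restricted to $\{X\le M\}$, and $\|\cdot\|$ for the corresponding $L^2$-norm. We project $\psi$ on the span of $1$ and $1-x$, whose Gram matrix tends to the identity. By \eqref{stab}, the coefficient of $1-x$ is $1+o(1)$. Divide $f$ and multiply $t_0$ by this coefficient, which leaves $M$ and $b(t_0)$ unchanged. On $[0;M]$, we then have for some real~$\gamma$ that
\[
\psi=\psi_\gamma+q,\qquad \e_*[q]=\e_*[Xq]=0,\qquad \|q\|=\Ot(n^{-3/10}).
\]
Consequently, $f=f_\gamma+j$ on $[0;M]$, where
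\[
j(x)=e^x\int_0^xq(y)e^{-y}\diff y=-e^x\int_x^Mq(y)e^{-y}\diff y.
\]
Thus $j(M)=0$, $|j(x)|\le\|q\|\,e^{x/2}$, $\|j\|\le\sqrt M\,\|q\|$, and $\e_*[j]=\e_*[(M-X)q]=0$. To bound~$\gamma$, we distinguish two cases.

If $t_0f(M)=1$, then $t_0\gamma(e^M-1)=1-t_0M=1-o(1)$. So $\gamma>0$ and $e^{-M}=(1+o(1))\,t_0\gamma$. Since $t_0|j|=\Ot(n^{-1/4})$ on $[0;M]$, we get $t_0f\ge\frac14$ on $[M-1;M]$. Hence $B(\frac14)\,e^{-M}\le b(t_0)=\Ot(n^{-2})$, and $\gamma=\Ot(n^{-4/5})$.

Otherwise, $e^{-M}=n^{-5/2}$, and $0\le f(M)\le1/t_0$ gives $-M/(e^M-1)\le\gamma\le O(n^{-13/10})$. If $\gamma<0$, we add $\gamma$ to~$q$ and $\gamma(e^x-1)$ to~$j$, and replace $\gamma$ by~$0$.

In both cases, $\psi=\psi_\gamma+q$ and $f=f_\gamma+j$ on $[0;M]$, with
\begin{equation}\label{summary}
\begin{aligned}
&0\le G=\Ot(n^{1/5}),&&e^{-M}=O\big((1+G)\,n^{-11/5}\big),\\
&\|q\|+\|j\|=\Ot(n^{-3/10}),\qquad&&|\e_*[q\psi_\gamma]|+|\e_*[j]|=\Ot(n^{-5/2}).
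\end{aligned}
\end{equation}

\textbf{Comparison of the errors.} Let $t\in J$. We have $\e[\min\{tf_\gamma,1\}^2]\le4t^2+4t\gamma$ and $t\|j\|=\Ot(n^{-13/10})$. Therefore,
\[
\rho:=\|\min\{tf_\gamma,1\}\|+\|\min\{tf,1\}\|=\Ot(n^{-9/10}).
\]
The integrands in \eqref{defs} are nonnegative, so we may discard $\{X>M\}$. We use that $0\le B'(u)\le\min\{u,1\}$, and that $\psi_\gamma=O(\ln n)$ on $[0;M]$. For some $\varepsilon=(1+G)\,\Ot(n^{-11/5})$, \eqref{summary} gives
\begin{align*}
\varphi&\ge\e_*[e^{-tf_\gamma}(1-tj)]\ge\varphi_\gamma-e^{-M}-t\,|\e_*[j]|-t\|j\|\rho\ge\varphi_\gamma-\varepsilon,\\
b&\ge\e_*[B(tf)]\ge b_\gamma-e^{-M}-t\|j\|\rho\ge b_\gamma-\varepsilon,\\
A/t^2&\ge\e_*[(\psi_\gamma^2+2q\psi_\gamma)e^{-tf}]\\
&\ge A_\gamma/t^2-\Ot\big(e^{-M}+t\|j\|+|\e_*[q\psi_\gamma]|+\|q\|\rho\big)\ge A_\gamma/t^2-\Ot(n^{-6/5}).
\end{align*}
It follows that $\varphi^m\ge\varphi_\gamma^m-n\varepsilon$ for $m\le n$, and that $b^2\ge b_\gamma^2-2\varepsilon b_\gamma$. Here, $b_\gamma=\Ot(t\theta)$ by \eqref{bgamma}. So the integral \eqref{mse} over~$J$ falls short of the one for $f_\gamma$ by at most
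\[
\int_J\Big(nt\,\Ot(n^{-6/5}+n\varepsilon)+n^2\,\Ot(\theta\varepsilon+t\theta^2n\varepsilon)\Big)\diff t=(1+G)^2\,\Ot(n^{-11/5}).
\]
Together with Lemma~\ref{LemGamma}, we conclude that
\[
0\ge n^2\big(R_n(f)-\RML_n\big)\ge\Phi_n(G)-(1+G)^2\,\Ot(n^{-1/5}).
\]
For $G>10\ln n$, we have $\Phi_n(G)\ge0.6\,G^2$, which is impossible for large~$n$. Hence $G\le10\ln n$, and the right-hand side is at least $\Phi_n(G_n)-\Ot(n^{-1/5})$. This establishes \eqref{main}.

\subsection{Proof of Proposition~\ref{PropTwo}}\label{PrTwo}

The estimator has the form $(1+\Delta)/\overline X$, where $\Delta$ is a function of the ratios $Y_i=X_i/\overline X$. These are independent of~$\overline X$. From the first two moments of $1/\overline X$, the relative MSE equals
\[
\RML_n+\frac{4n\,\e[\Delta]+n^2\,\e[\Delta^2]}{(n-1)(n-2)}.
\]
Let $\gamma=G_n/n$, $S=\overline{e^Y-1}$ and $\mathcal E=\{\max_iY_i<4\ln n\}$. The density of $Y_1$ is at most $(1-y/n)^{n-2}\le e^{2-y}$ on $(0;n)$. So $\Pro(\mathcal E^c)=O(n^{-3})$ and $\e[S\,1_{\mathcal E}]=O(\ln n)$. On $\mathcal E^c$, we have $|\Delta|\le1$, as in the upper bound of Appendix~\ref{PrLocal}. On~$\mathcal E$, \eqref{fgamma} and $\overline Y=1$ give $\Delta=\gamma/(1+\gamma S)$, so $0\le\gamma^i-\Delta^i\le i\,\gamma^{i+1}S$ for $i=1,2$. Hence $\e[\Delta^i]=\gamma^i+\Ot(n^{-i-1})$, and the claim follows.

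\subsection{Proof of Theorem~\ref{ThMinimax}}\label{PrMinimax}

Let $L_k$ be the Laguerre polynomials, which are orthonormal for $\Exp(1)$. In particular, $L_1(x)=1-x$ and $L_2(x)=1-2x+x^2/2$.

\begin{lemma}\label{LemExp}
Fix $C>0$. Let $f\in\F$ satisfy $\e[f]=1$, $0\le f(x)\le C(1+x)^2$ and $\int_0^xf'^2\le C(1+x)^3$ for all~$x$. Put $h=f'-1$, $\eta^2=\e[h^2]$ and $c_k=\e[hL_k]$. Then, uniformly in~$f$,
\[
R_n(f)-\RML_n\ \ge\ (1-o(1))\,\frac{\eta^2}n-\frac{2c_1+4c_2}{n^2}-o(n^{-3}).
\]
For $f(x)=x^a/\Gamma(1+a)$ with $a\in[\frac34;\frac54]$, this holds with equality.
\end{lemma}

\begin{proof}
We may assume $R_n(f)<\infty$. Let $r=1/\varphi-1$ and $V(t)=\min_c\e[(h-c)^2e^{-tf}]$. The Stein identity for~$W$ gives $t\,\e_{Q_t}[f']=r$. Computing $\e[\hat\lambda_f^2]$ as in \eqref{tilt} and using \eqref{mean2}, we get $R_n(f)=R'+R''$ with
\[
R'=n\int_0^\infty t\,V\varphi^{n-1}\diff t,\qquad
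R''=1+\int_0^\infty\frac{n^2r-2n}{(1+r)^n}\,\chi(r)\diff r,\qquad
\chi(r)=r\,\frac{\mathrm{d}\ln t}{\mathrm{d}r}.
\]
Note that $\e[h]=0$ and $\eta=O(1)$. Restricting the expectation in $V$ to $X\le\ln^2n$, the growth conditions give $V(t)\ge e^{-tC(1+\ln^2n)^2}(\eta^2-O(n^{-4}))$. As $\varphi\ge e^{-t}$ by Jensen's inequality,
\[
R'\ge(1-o(1))\,\eta^2/n-O(n^{-5}).
\]

Turning to $R''$, let $\mu_i=\e[f^i]/i!$. Each of these moments is uniformly bounded, and so is each derivative of $r(t)$ on $[0;1]$. We have $r=t+(1-\mu_2)t^2+(1-2\mu_2+\mu_3)t^3+\cdots$. Inverting this expansion, we obtain on a fixed interval $[0;r_0]$ that
\begin{gather*}
\chi(r)=1+\alpha_1r+\alpha_2r^2+\alpha_3r^3+O(r^4),\\
\alpha_1=\mu_2-1,\qquad\alpha_2=3(\mu_2-1)^2-2(1-2\mu_2+\mu_3).
\end{gather*}
The coefficient $\alpha_3$ is a polynomial in $\mu_2,\mu_3,\mu_4$. It vanishes at $(1,1,1)$, because $\chi\equiv1$ for $f(x)=x$. Furthermore,
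\[
I_i:=\int_0^\infty\frac{(n^2r-2n)\,r^i}{(1+r)^n}\diff r=\frac{n\;i!\,\big((i-1)n+2i+4\big)}{(n-1)(n-2)\cdots(n-i-2)}.
\]
So $1+I_0=\RML_n$, $I_1=6/n^2+O(n^{-3})$, $I_2=2/n^2+O(n^{-3})$ and $I_3=O(n^{-3})$. For large~$n$, the integrand of $R''$ is positive on $r>r_0$. Dropping this part yields
\[
R''\ge\RML_n+\frac{6\alpha_1+2\alpha_2}{n^2}-O\Big(\frac{|\alpha_1|+|\alpha_2|+|\alpha_3|}{n^3}+\frac1{n^4}\Big).
\]
Let $g(x)=f(x)-x$. The Stein identity gives $\e[g^2]=2\,\e[gh]$, hence $\e[g^2]\le4\eta^2$. Since $|g|=O((1+x)^2)$, H\"older's inequality shows that $\e[g^2(1+X)^m]=O(\eta^{3/2})$ for each fixed~$m$. By Taylor's formula and integration by parts,
\[
\mu_i-1=\frac{\e[gX^{i-1}]}{(i-1)!}+O(\eta^{3/2})=\e\Big[h\sum_{m<i}\frac{X^m}{m!}\Big]+O(\eta^{3/2}).
\]
Thus $\alpha_1=-c_1+O(\eta^{3/2})$, $\alpha_2=2c_1-2c_2+O(\eta^{3/2})$, and all $\alpha_i$ are $O(\eta)$. By Young's inequality, the total error $O(\eta^{3/2}n^{-2}+\eta n^{-3}+n^{-4})$ is $O(n^{-1/2})\,(\eta^2/n+n^{-3})$. This proves the lower bound.

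For the power functions, $\varphi(t)=O(t^{-1/2})$ uniformly, and $\varphi\le1/(1+r_0)$ on $r\ge r_0$. So the dropped part of $R''$ is exponentially small. Together with $V\le\eta^2$ and $\varphi(t)=\exp(-t+O(t^2))$, these bounds also give $R'\le(1+o(1))\,\eta^2/n$. Hence equality holds.
\end{proof}

\textbf{Part (i).} For $a=1+\epsilon$, we have $f'(x)=x^\epsilon/\Gamma(1+\epsilon)$. So
\[
\eta^2=\frac{\Gamma(1+2\epsilon)}{\Gamma(1+\epsilon)^2}-1=\frac{\pi^2}6\epsilon^2+O(|\epsilon|^3),\qquad c_1=-\epsilon,\qquad c_2=\frac{\epsilon^2-\epsilon}2,
\]
and (i) follows from Lemma~\ref{LemExp}. The choice $\epsilon=-12/(\pi^2n)$ gives the upper bound in~(ii).

\textbf{Part (iii).} Suppose that $R_n(f,\lambda)\le\RML_n$ for all~$\lambda$. Then Lemma~\ref{LemStab} applies to $x\mapsto f(yx)$ for every $y>0$. By \eqref{stab}, a multiple $\tilde f$ of this function satisfies $\sup_{x\le2}|\tilde f(x)-x|=o(1)$ and $\int_0^2(\tilde f'-1)^2=o(1)$, uniformly in $f$ and~$y$. Note that $\int_0^2xe^{-x}\diff x>\frac12$. For large $n$ and all $y>0$, we therefore have
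\[
\sup_{x\le2y}f(x)\le4f(y),\qquad y\int_0^{2y}f'^2\le4f(y)^2,\qquad f(y)\le2\,\e[f(yX)].
\]
Iterating the first inequality gives $f(yx)\le4\max\{1,x\}^2f(y)$. Hence all functions $f(\cdot/\lambda)/\e[f(X/\lambda)]$ satisfy the conditions of Lemma~\ref{LemExp} with an absolute constant~$C$. For $k\ge1$, their coefficients are $c_k=C_k(\lambda)/C_0(\lambda)$, where
\[
C_k(\lambda)=\int_0^\infty f'(x)\,L_k(\lambda x)\,\lambda e^{-\lambda x}\diff x.
\]
Put $z_k(\lambda)=n\,C_k(\lambda)/C_0(\lambda)$. Lemma~\ref{LemExp}, Bessel's inequality and $R_n(f,\lambda)\le\RML_n$ first show that $\sum_{k\ge1}z_k^2=O(1)$. Then they give, uniformly in $f$ and~$\lambda$,
\begin{equation}\label{quad}
n^3\big(R_n(f,\lambda)-\RML_n\big)\ \ge\ \sum_{k\ge1}z_k^2-2z_1-4z_2-o(1).
\end{equation}
The right-hand side is at least $-5-o(1)$, which proves~(iii).

\textbf{Part (ii).} For the lower bound, it suffices to consider $f$ as in~(iii). We average over the scale group, as in the Hunt--Stein argument \citep[see][]{kiefer57}. The Laguerre recurrences give $xL_k'+(1-x)L_k=(k+1)L_{k+1}-kL_k$. Hence $\lambda C_k'=(k+1)C_{k+1}-kC_k$, and
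\[
\lambda\,z_k'(\lambda)=(k+1)z_{k+1}-k\,z_k-z_1z_k/n.
\]
Let $\bar z_k$ be the average of $z_k$ with respect to $\ln\lambda\in[0;n]$. As the $z_k$ are bounded, averaging yields $(k+1)\bar z_{k+1}=k\bar z_k+O(1/n)$. So $\bar z_k=\bar z_1/k+O(1/n)$. For fixed $K\ge2$, \eqref{quad} and Jensen's inequality now give
\[
\sup_\lambda\,n^3\big(R_n(f,\lambda)-\RML_n\big)\ge\bar z_1^{\,2}\sum_{k=1}^K\frac1{k^2}-4\bar z_1-o(1)\ge-\frac4{\sum_{k\le K}k^{-2}}-o(1).
\]
Letting first $n$ and then $K$ tend to infinity, we obtain the constant $-24/\pi^2$.

\subsection{Proof of Theorem~\ref{ThGamma}}\label{PrGamma}

Let $\lambda=1$, and let $p$ and $P$ be the gamma density and distribution function. Constants may now depend on~$\kappa$. With $f(x)=x\,g(x)$ and $\psi=(fp)'/p$, we have $\hat\lambda_{g,\kappa}-1=\overline{\psi(X)}/\overline{f(X)}$. Define $\varphi,A,u,W,w$ as before, but let $b=\e[t\psi e^{-u}]$ (and $b=0$ if $A=\infty$). Then \eqref{tilt}, \eqref{mse} and \eqref{beta} remain valid.

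\textbf{The case $\kappa>2$.} For $0<\epsilon<\kappa<K$, let $g(x)=e^x\max\{x,\epsilon\}^{-\kappa}$ on $[0;K]$, and let $g$ be constant beyond~$K$. Then $\psi/f$ equals $\kappa/x$ on $(0;\epsilon)$, $0$ on $(\epsilon;K)$, and $\kappa/x-1$ beyond~$K$. As $\hat\lambda_{g,\kappa}-1$ is a convex combination of the values $(\psi/f)(X_i)$, its second moment is at most
\[
n\,\kappa^2\,\e[X^{-2}\,1_{\{X<\epsilon\}}]+n\,\Pro(X>K).
\]
This tends to zero as $\epsilon\to0$ and $K\to\infty$.

\textbf{Lower bound for $\kappa\le2$.} Fix $\delta>0$ and put $\ell=(2+\delta)\ln n$, so that $\Pro(X>\ell)=O(n^{-2})$. Suppose that $w\le n^{-1/2}$ and $A\le w^2/\kappa$. We multiply the identity $t\psi e^{-u}p=(Wp)'-B(u)\,p'$ by $\ell-x$ and integrate. There is no boundary term, since $u=O(x)$ at zero. With the mode $x_0=(\kappa-1)_+\le1$, we get
\begin{align*}
w&=\e[t\psi e^{-u}(\ell-X)]+\int_0^\infty B(u)\,(\ell-x)\,p'\diff x\\
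&\le\sqrt{\kappa A}+\ell\,|b|+\Pro(X>\ell)+\ell\int_0^{x_0}B(u)\,p'\diff x.
\end{align*}
We claim that the last integral is $O(A)$. Let $x\le1$ be such that $u\le1$ on $[0;x]$. Then
\[
u(x)\,p(x)=\int_0^xt\psi\,p\le\sqrt{eA\,P(x)},\qquad\text{so}\qquad u(x)=O\big(\sqrt A\,x^{1-\kappa/2}\big).
\]
Because $\kappa\le2$ and $A=O(1/n)$, this bound is below $\frac12$ for large~$n$. As $u$ is continuous with $u(0)=0$, the bound thus holds on all of $[0;1]$. Now $B(u)\le u^2$ and $p'=O(x^{\kappa-2})$ prove the claim. By the Cauchy--Schwarz inequality,
\[
\frac{A+(n-1)b^2}{w^2}\ \ge\ \frac{1-O\big(\ell w+n^{-2}/w\big)}{\kappa+\ell^2/(n-1)}.
\]
If $A>w^2/\kappa$, this holds trivially. The set $\{w>n^{-1/2}\}$ has $\beta$-measure $O(n^{-2})$, and $\ell w+n^{-2}/w$ has $\beta$-mean $O(\ell/n)$. So \eqref{beta} yields
\[
R^*_{n,\kappa}\ge\frac1{\kappa n}-\frac{\ell^2+O(\ell)}{\kappa^2n^2},
\]
and $\delta>0$ was arbitrary.

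\textbf{Upper bound for $\kappa\le2$.} Let $\ell=2\ln n$, $\gamma=\ell/n$ and $f=x+\gamma P/p$. Then $g(x)=1+\gamma\int_0^1y^{\kappa-1}e^{x(1-y)}\diff y$ is smooth and positive, and $\psi=\kappa-x+\gamma$. We have $b^2\le A\le(\kappa+\gamma^2)\,t^2$ and $\varphi\le(1+t)^{-\kappa}$, so the values $t>n^{-1}\ln^2n$ contribute $O(n^{-4})$ to \eqref{mse}.

Let $t\le n^{-1}\ln^2n$ and fix $\delta\in(0;\frac12)$. Since $P/p\le xe^x/\kappa$, we have $tf=o(1)$ on $[0;(1-\delta)\ell]$. Hence, for large~$n$,
\[
(1+t)^{-\kappa}-\varphi=\e\big[e^{-tX}(1-e^{-t\gamma P/p})\big]\ge(1-o(1))\,t\gamma\int_0^{(1-\delta)\ell}P\diff x\ge(1-2\delta)\,t\gamma\ell.
\]
This implies $\varphi\le(1+t)^{-\kappa-(1-2\delta)\gamma\ell}$. Using $\int_0^\infty t(1+t)^{-N}\diff t=1/((N-1)(N-2))$, the first summand of \eqref{mse} contributes at most
\[
\frac1{\kappa n}-\frac{2(1-2\delta)\,\ell^2+O(1)}{\kappa^2n^2}.
\]
Splitting at $X=5\ln n$ gives $|b/t-\gamma|\le\e[|\psi|\min\{tf,1\}]=O(t+n^{-4})$. So the second summand contributes at most $(1+o(1))\,\ell^2/(\kappa^2n^2)$. Adding both parts and letting $\delta\to0$ gives the upper bound.

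Finally, let us keep this $g$ constant beyond some $K>\kappa$. The resulting estimation error is bounded by $2+(\kappa+\gamma)/\overline X$, which is square integrable for $n\kappa>2$. By dominated convergence, the MSE tends to the untruncated one as $K\to\infty$. This proves the last statement of Theorem~\ref{ThGamma}.

\end{document}
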